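# THE RESTART CEILING: HOW MUCH NOVELTY AND REMEASUREMENT CAN ADD UNDER A FIXED PRIOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A research agent can improve on independent restarts by avoiding duplicate ideas or by measuring its best ideas again. We bound both gains together in the measurement model of *The Novelty Trap*. Constructs are uncorrelated, each proposal measures one with reliability $\rho$, and the prior is proportional to utility to the power $\kappa$. Our agents may know every utility and reject or repeat earlier constructs freely, but new constructs arrive according to the prior. Forbidding repetition improves on restarts by a factor of at most $A(\rho)=1/\mathbb E[(1+\rho X)^{-1}]$ when $\kappa\le2$, where $X$ is Poisson with mean one. Remeasurement alone gains at most $1/\rho$. For $1\le\kappa\le2$, we prove that the two gains do not compound: the supremum over agents, budgets and utility profiles is exactly $\max\{A(\rho),1/\rho\}$. As $\kappa\to0$, it tends to their product. For $\kappa>2$, the largest gain with $K$ proposals grows as $K^{(\kappa-2)/(\kappa+2)}$, and we determine its leading constant.

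## 1 INTRODUCTION

The simplest research agent has no memory: it asks a model for a hypothesis, records the answer and starts again. This baseline can be hard to beat. On an earnings-announcement benchmark, Anonymous (2026), henceforth NT, found that restarts outperformed a prompt that forbade repetition. Neither permission to repeat nor an adaptive threshold policy did better than restarts. NT explains the first finding with a measurement model and leaves the design of a better agent open. We ask how much that design effort could gain.

Consider the two ways in which restarts waste a budget. If many ideas are equally good, restarts duplicate some and miss others. If one rare idea is much better than the rest, restarts measure it once, noisily, and move on. An adaptive agent can correct either mistake, so one might expect a problem on which both corrections pay in full.

Whether such a problem exists depends on the prior. We work in NT's model, with uncorrelated constructs, common reliability $\rho$ and proposal probabilities $p_i\propto u_i^\kappa$. We allow every policy that preserves the relative probabilities of constructs it has not yet seen. The *restart ceiling* is the largest factor by which such a policy can beat restarts at the same budget.

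The paper makes three contributions:

- **A sharp bound on the value of novelty.** For $0<\kappa\le2$, we find the largest advantage of no-repeat sampling over restarts at every budget. As $\kappa\to0$, an adaptive agent can multiply the limiting advantage by $1/\rho$ (Theorem 1).
- **An exact ceiling for informative priors.** For $1\le\kappa\le2$, the ceiling is the larger of the two separate gains (Theorem 2). This range includes NT's direct estimate $\hat\kappa=1.1$.
- **A transition at $\kappa=2$.** Above this value, the ceiling grows polynomially with the budget. We give its exponent and leading constant (Theorem 3).

## 2 RELATED WORK

**Repetition in research agents.** The model is due to NT. Its Proposition 3 determines the sign of the difference between two policies, restarts and no-repeat sampling, on a fixed utility profile. It does not bound the gain of an adaptive policy. Avestimehr et al. (2026) study coverage and discovery costs when feedback changes the generator, with an objective that counts distinct discoveries. Blum & Ravichandran (2024) bound competitive ratios for bandits with concave improving rewards, where the learner can choose any arm.

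**Sampling with and without replacement.** Ben-Hamou et al. (2018) show that sampling with replacement dominates successive sampling in increasing convex order when weights and values are similarly ordered. Their linear objective corresponds to $\rho\to0$ here. Yu (2012) compares inclusion probabilities by majorisation. Our proofs use the estimator of Murthy (1957). Its representation as a conditional expectation of a priority-sampling estimator (Duffield et al., 2007) is given by Kool et al. (2020). We use it to compare policies one sample at a time, with no error term in the budget.

**Independent rounding.** Poisson ratios such as $1/A(\rho)$ are familiar from correlation gaps (Agrawal et al., 2012) and concave coverage (Barman et al., 2021). In those results, the independent scheme receives the marginals of the solution it must match. Restarts receive only the prior, whereas the competing agent chooses its own marginals. This difference produces the factor $1/\rho$ and the transition at $\kappa=2$.

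## 3 RESEARCH POLICIES UNDER A FIXED PRIOR

### 3.1 DESIGN

**Constructs and value.** There are $N$ constructs with utilities $u_i>0$ and a budget of $K$ proposals, where $2\le K<N$. The prior is $p_i=u_i^\kappa/\sum_j u_j^\kappa$. Each proposal yields one item of reliability $\rho\in(0,1]$. A set with $m_i$ items of construct $i$ has value

$$V=\sum_i w_i f(m_i),\qquad w_i=u_i^2,\qquad f(m)=\frac{m\rho}{1+(m-1)\rho},\quad f(0)=0. \tag{1}$$

This is the population $R^2$ under uncorrelated constructs, parallel items and independent errors (NT, Lemma 2). We take (1) as the objective. Ratios of values do not depend on the scale of $u$.

**Policies.** *Restarts* make $K$ independent draws from $p$ and have value $V_W$. *No-repeat sampling* draws successively from $p$ restricted to unseen constructs. It produces a set $S$ of size $K$ and has value $V_O=\rho\sum_{i\in S}w_i$.

A policy is *prior-bound* if, given its history and given that its next proposal is a new construct, that construct has law $p$ restricted to the unseen constructs. It may know $u$ and $p$, penalise repeats in any way and re-propose any construct it holds.

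**A stronger competitor.** Give an agent the no-repeat sample $S$ for free, and then let it spend its whole budget on $S$:

$$V^+=\max\Big\{\sum_{i\in S}w_if(m_i):\ m_i\in\mathbb Z_{\ge0},\ \sum_{i\in S}m_i\le K\Big\}.$$

Every prior-bound policy satisfies $\mathbb EV\le\mathbb EV^+$. Indeed, continue its run with no-repeat draws until it has seen $K$ constructs. Each new construct has the restricted law whenever it arrives, so the resulting set has the law of $S$.

Re-annotation is also covered if it costs one proposal. Annotating an item $k$ times multiplies its inverse error variance by at most $k$, so it is never better than $k$ new items.

**The ceiling.** Let $\Gamma_K(\kappa,\rho)$ be the supremum of $\mathbb EV/\mathbb EV_W$ over $N$, utility profiles and prior-bound policies. Let $\Gamma=\sup_K\Gamma_K$. Put

$$g_K(\lambda)=\mathbb Ef(\mathrm{Bin}(K,\lambda/K)),\qquad g(\lambda)=\mathbb Ef(\mathrm{Poisson}(\lambda)),$$

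$$A_K=\frac{\rho}{g_K(1)},\qquad A=\frac{\rho}{g(1)}=\frac1{\mathbb E[(1+\rho X)^{-1}]},\quad X\sim\mathrm{Poisson}(1).$$

Then $A_K\le A$ and $A_K\to A$ (Appendix A). As $\rho$ increases, $A$ increases from $1$ to $e/(e-1)$. It crosses $1/\rho$ once, at $\rho_*\approx0.688$.

### 3.2 THE RESTART CEILING

**Two separate gains.** A policy that only restarts or re-proposes sees a subset of the constructs in $K$ independent draws. Each is worth at most $w_i$ to that policy and at least $\rho w_i$ to restarts. Remeasurement alone therefore gains at most $1/\rho$. The first theorem gives the corresponding factor for novelty.

**Theorem 1** (Value of novelty)**.** *Let $0\le\kappa\le2$ and $0<\rho\le1$. For every budget and utility profile,*

$$\mathbb EV_O\le A_K\,\mathbb EV_W,\qquad \mathbb EV^+\le (A_K/\rho)\,\mathbb EV_W.$$

*For each $K$ and each $\kappa\in(0,2]$, the first constant is best possible. Moreover,*

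$$\max\{A,1/\rho\}\le\Gamma(\kappa,\rho)\le A/\rho,\qquad \Gamma(0,\rho)=\lim_{\kappa\downarrow0}\Gamma(\kappa,\rho)=A/\rho.$$

Thus the gains can multiply under an uninformative prior. Our main result shows that a moderately informative prior removes this possibility.

**Theorem 2** (The gains do not compound)**.** *For $1\le\kappa\le2$ and $0<\rho\le1$,*

$$\Gamma(\kappa,\rho)=\max\{A,1/\rho\}.$$

*More generally, $\mathbb EV^+\le\max\{A,1/\rho\}\,\mathbb EV_W$ at every budget for any prior satisfying*

$$u_i/u_j\le p_i/p_j\le(u_i/u_j)^2\quad\text{whenever }u_i\ge u_j. \tag{2}$$

A sharper prior can spend almost every restart on a construct that carries little of the available value. No constant ceiling then exists.

**Theorem 3** (Transition at $\kappa=2$)**.** *Fix $\kappa>2$ and $0<\rho\le1$. Put $b=\kappa/(\kappa+2)$ and $M=\max_{m\in\mathbb Z_{\ge1}}f(m)m^{-b}$. As $K\to\infty$,*

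$$\Gamma_K(\kappa,\rho)=(c_*+o(1))\,K^{(\kappa-2)/(\kappa+2)},\qquad c_*=b^b(1-b)^{1-b}\rho^{b-1}M.$$

*If $\rho\ge\sqrt2-1$, no-repeat sampling attains this asymptotic value on suitable profiles.*

Section 4 proves the lower bounds. Appendices A and B prove the upper bounds.

Table 1: Largest factors of improvement over restarts, across budgets and profiles.

| $\rho$ | No-repeat, $0<\kappa\le2$ | Prior-bound, $1\le\kappa\le2$ | Prior-bound, $\kappa=0$ |
|---|---|---|---|
| 0.25 | 1.21 | 4.00 | 4.82 |
| 0.53 | 1.38 | 1.89 | 2.59 |
| $\rho_*$ | 1.45 | 1.45 | 2.11 |
| 1 | 1.58 | 1.58 | 1.58 |

## 4 EXTREMAL PROFILES: WHEN ADAPTATION PAYS

**E1: equally good constructs reward novelty.** Let $\kappa>0$. Take $K$ constructs of utility one and one construct whose utility tends to zero. Then $\mathbb EV_O\to K\rho$ and $\mathbb EV_W\to Kg_K(1)$. The ratio tends to $A_K$, so $\Gamma\ge A$.

**E2: one rare construct rewards remeasurement.** Let $\kappa>0$ and $u_1=1$. Give the other constructs a common utility, chosen so that $p_1$ equals a fixed $\pi\in(0,1)$. As $N\to\infty$, that utility and its contribution to any set of $K$ items vanish.

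Restart until construct 1 appears, and then re-propose it. In the limit, this policy earns $\sum_{j=1}^K\pi(1-\pi)^{j-1}f(K-j+1)$. Restarts earn at most $K\pi\rho$, because $f(m)\le\rho m$. Letting $\pi\to0$ gives

$$\Gamma_K\ge\frac1{K\rho}\sum_{j=1}^Kf(j). \tag{3}$$

The right side tends to $1/\rho$ as $K\to\infty$.

**E3: an uninformative prior rewards both.** Take $N=K+1$, $u_1=1$ and all other utilities equal to $\xi$. Use no-repeat draws until construct 1 appears, and then re-propose it. At $\kappa=0$, this earns at least $\sum_{j=1}^Kf(j)/(K+1)$. Restarts earn at most $g_K(1)+K\xi^2$.

For fixed $K$ and $\xi$, both expected values are continuous in $\kappa$. Letting $\xi\to0$ and then $K\to\infty$ shows that $\Gamma(0,\rho)$ and $\liminf_{\kappa\downarrow0}\Gamma(\kappa,\rho)$ are at least $1/g(1)=A/\rho$.

**E4: a sharp prior hides a valuable tail.** Let $\kappa>2$ and $s=2/\kappa$, so $b=1/(1+s)$. Write $\lambda_i=Kp_i$ and scale utilities so that $w_i=\lambda_i^s$. Let $m$ attain $M$, put $n=\lfloor(K-1)/m\rfloor$, and define $\ell$ by $\rho n\ell^{1+s}=sK^s$. Since $s<1$, $\ell\to0$ as $K\to\infty$.

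For large $K$, take $n$ constructs with $\lambda_i=\ell$ and one with $\lambda_i=K-n\ell$. Add constructs of vanishing utility to make $N>K$. Draw $n+1$ distinct constructs, and then bring each construct of rate $\ell$ up to $m$ items. In the limit of vanishing added utilities, this earns at least $n\ell^sf(m)$. Restarts earn at most $K^s+\rho n\ell^{1+s}=K^s/b$. The ratio is at least

$$b\,s^{1-b}\rho^{b-1}f(m)\,n^bK^{b-1}=(c_*+o(1))K^{2b-1},$$

and $2b-1=(\kappa-2)/(\kappa+2)$. If $\rho\ge\sqrt2-1$, then $f(j)\le\rho\sqrt j$ for every integer $j\ge1$. Since $b>1/2$, we have $m=1$, and the policy is no-repeat sampling.

## 5 DISCUSSION AND LIMITATIONS

**Implications for research agents.** NT's direct calibration gives $\rho=0.53$ and $\kappa=1.1$, with $K=60$. At these values, (3) and Theorem 2 give

$$1.78\le\Gamma_{60}\le1.89.$$

Within the model, restarts therefore retain at least 53% of the expected value of every prior-bound policy, whatever the profile. They retain at least 72% of the value of no-repeat sampling. A policy that exceeds the ceiling must change the relative probabilities of constructs it has not yet proposed.

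**Limitations.** The ceiling is a supremum over profiles, and a particular benchmark may offer much less. Objective (1) assumes uncorrelated constructs, which NT reports its data do not satisfy. The numbers above are therefore statements about the model. Feedback that steers a proposer towards related, unseen constructs lies outside our policy class.

We have not determined the ceiling for $0<\kappa<1$ when $\rho<1$. Theorem 1 brackets it there. This range contains the lower end of NT's interval for $\kappa$ and its alternative estimates.

**Conclusion.** In the measurement model, restarts are within a constant factor of every prior-bound policy exactly when $\kappa\le2$. For $1\le\kappa\le2$, combining novelty with remeasurement cannot raise that factor above the larger of their separate ceilings.

## AI USE STATEMENT

An AI model derived the results and wrote this paper. No experiments were run. The proofs have not been machine-checked or independently reviewed.

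## A PROOFS OF THE UPPER BOUNDS

**Setup.** Write $\lambda_i=Kp_i$, so $\mathbb EV_W=\sum_iw_ig_K(\lambda_i)$. Put $a=(1-\rho)/\rho$, so $f(m)=m/(m+a)$ for $m\ge1$. Let $\Theta$ have density $a(1-\theta)^{a-1}$ on $(0,1)$, or let $\Theta=1$ if $\rho=1$. Then $f(m)=1-\mathbb E(1-\Theta)^m$, and

$$g_K(\lambda)=1-\mathbb E(1-\Theta\lambda/K)^K\ \ge\ 1-\mathbb Ee^{-\Theta\lambda}=g(\lambda),\qquad 0\le\lambda\le K. \tag{4}$$

Both functions are increasing and concave, vanish at zero and have slope $\rho$ there. Also $g_K\to g$ and $g_K'\to g'$.

**Lemma 1** (Weighted tangent)**.** *For $0<z\le K$, $z\{g_K(z)-g_K(1)\}\ge g_K'(1)(z-1)$. The same inequality holds for $g$ and all $z>0$.*

*Proof.* By (4), it suffices to treat a fixed value $\Theta=\theta$. Put $y=z-1$, $d=\theta/(K-\theta)$ and $c=(K-1)d\le1$. After division by $(1-\theta/K)^K$, the claim becomes

$$(1+y)(1-dy)^K\le1+(1-Kd)y.$$

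Now

$$(1+y)(1-dy)^{K-1}\le(1+y)e^{-cy}\le(1+y)^{1-c}\le1+(1-c)y.$$

Multiply by $1-dy\ge0$ and discard the nonpositive quadratic term. Letting $K\to\infty$ gives the claim for $g$. □

Generate $S$ by giving each construct an independent exponential clock of rate $\lambda_i$ and taking the first $K$ to ring. Let $\tau$ be the time of the next ring. Define

$$h_T(\lambda)=\frac{\lambda}{1-e^{-T\lambda}},\qquad \hat h_i=K\Pr(i\text{ rings first}\mid S).$$

The next lemma is known (Murthy, 1957; Kool et al., 2020). We include its short proof.

**Lemma 2** (Murthy's weights)**.** *For $i\in S$, $\hat h_i=\mathbb E[h_\tau(\lambda_i)\mid S]$. Moreover, $\sum_{i\in S}\hat h_i=K$ and*

$$\mathbb EV_W=\mathbb ER(S),\qquad R(S)=\sum_{i\in S}w_i\hat h_i\,\frac{g_K(\lambda_i)}{\lambda_i}.$$

*Proof.* Put $\Lambda=\sum_{j\notin S}\lambda_j$. The joint density of $(S,\tau)$ is $\Lambda e^{-\Lambda\tau}\prod_{j\in S}(1-e^{-\lambda_j\tau})$. The probability of obtaining $S$ with $i$ first is $p_i$ times the integral of this expression with the factor for $i$ omitted. Dividing by $\Pr(S)$ proves the first claim. The others follow from the definition of $\hat h_i$, which gives $\mathbb E[\hat h_i\mathbf 1\{i\in S\}]=\lambda_i$. □

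**Proof of Theorem 1.** Since $\lambda_i\le\hat h_i\le K$, concavity gives $R(S)\ge\sum_{i\in S}w_ig_K(\hat h_i)$. We claim that

$$R(S)\ge g_K(1)\sum_{i\in S}w_i. \tag{5}$$

If $\kappa=0$, every $\hat h_i$ equals one, and (5) follows.

Let $0<\kappa\le2$. By Lemma 2, $\hat h_i$ and $\lambda_i/\hat h_i$ are nondecreasing functions of $\lambda_i$ on $S$. So is $w_i/\lambda_i\propto\lambda_i^{2/\kappa-1}$. Hence there is $c>0$ with $w_i\le c\hat h_i$ when $\hat h_i<1$ and $w_i\ge c\hat h_i$ when $\hat h_i>1$. By Lemma 1,

$$\sum_{i\in S}w_i\{g_K(\hat h_i)-g_K(1)\}\ge c\sum_{i\in S}\hat h_i\{g_K(\hat h_i)-g_K(1)\}\ge c\,g_K'(1)\sum_{i\in S}(\hat h_i-1)=0.$$

This proves (5). Both upper bounds follow by taking expectations, since $V^+\le\sum_{i\in S}w_i=V_O/\rho$. Examples E1–E3 give the remaining statements. □

To compare restarts with $V^+$ exactly, we replace the random threshold $\tau$ by one number.

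**Lemma 3** (A single threshold)**.** *For every $S$, there is $T>1$ with $\sum_{i\in S}h_T(\lambda_i)=K$. For every nondecreasing $\psi$,*

$$\sum_{i\in S}\psi(\lambda_i)h_T(\lambda_i)\le\sum_{i\in S}\psi(\lambda_i)\hat h_i.$$

*Proof.* As $T$ increases, $\sum_{i\in S}h_T(\lambda_i)$ decreases continuously from infinity to $\sum_{i\in S}\lambda_i<K$. The required $T$ therefore exists. It exceeds one because $h_T>1/T$.

For $\lambda<\lambda'$,

$$\frac{\partial_\tau h_\tau(\lambda')}{\partial_\tau h_\tau(\lambda)}=\left\{\frac{\lambda'\sinh(\tau\lambda/2)}{\lambda\sinh(\tau\lambda'/2)}\right\}^2.$$

This ratio decreases in $\tau$, because $z\coth z$ increases in $z$. Since $h_\tau(\lambda)$ also decreases in $\tau$, $h_\tau(\lambda')$ is an increasing convex function of $h_\tau(\lambda)$.

By Lemma 2 and Jensen's inequality, $\hat h_i\ge h_T(\lambda_i)$ therefore implies $\hat h_j\ge h_T(\lambda_j)$ whenever $\lambda_j\ge\lambda_i$. The differences $\hat h_i-h_T(\lambda_i)$ sum to zero and change sign at most once, from negative to nonnegative. Their sum weighted by $\psi(\lambda_i)$ is thus nonnegative. □

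The next inequality bounds each construct's excess value by two terms whose totals are controlled.

**Lemma 4** (Certificate)**.** *Let $\rho_*\le\rho<1$ and $T>1$. Let $t\in(0,1)$ solve $h_T(t)=1$. For every $\lambda>0$, every integer $m\ge0$ and every $W$ between $\lambda/t$ and $(\lambda/t)^2$,*

$$W\left\{f(m)-A\,\frac{g(\lambda)}{\lambda}h_T(\lambda)\right\}\le\rho(1-\rho)t\,(m-1)+(A-1)\{1-h_T(\lambda)\}. \tag{6}$$

The proof is in Appendix B.

**Proof of Theorem 2.** Condition (2) holds for $1\le\kappa\le2$. Under (2), piecewise linear interpolation on logarithmic axes gives a function $\omega$ on $(0,\infty)$ with $w_i=\omega(\lambda_i)$ and all logarithmic slopes in $[1,2]$.

Suppose $\rho_*\le\rho<1$. Fix $S$, an allocation $(m_i)$ attaining $V^+$, and $T$ from Lemma 3. Sum (6) over $S$ with $W=\omega(\lambda_i)/\omega(t)$. The right sides have a nonpositive sum, because $\sum m_i\le K=|S|=\sum h_T(\lambda_i)$. Therefore

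$$V^+\le A\sum_{i\in S}\frac{\omega(\lambda_i)g(\lambda_i)}{\lambda_i}h_T(\lambda_i)\le A\,R(S).$$

The second step uses Lemma 3, since $\omega(\lambda)g(\lambda)/\lambda$ is nondecreasing, and then $g\le g_K$. Taking expectations gives the bound. Continuity extends it to $\rho=1$.

Suppose $\rho<\rho_*$. For each $m$, $f(m)$ is nondecreasing in $\rho$, whereas $f(m)/\rho$ is nonincreasing. Hence

$$\mathbb EV^+(\rho)\le\mathbb EV^+(\rho_*)\le\mathbb EV_W(\rho_*)/\rho_*\le\mathbb EV_W(\rho)/\rho.$$

Examples E1 and E2 prove sharpness. □

**Proof of Theorem 3.** Scale $w_i=\lambda_i^s$, where $s=2/\kappa<1$, and fix $\xi\in(0,1/3)$. Call a construct *light* if $\lambda_i\le\xi$, *heavy* if $\lambda_i\ge1/\xi$ and *medium* otherwise. The medium and heavy constructs have total weight at most $\mathbb EV_W/g(\xi)$. It remains to bound the contribution $L$ of light constructs to $V^+$.

*(a) Light constructs have prior mass at least $2\xi$.* Any $K$ of them have mass at most $\xi$, so the unseen mass never falls below $\xi$. For light $i$, a union bound and concavity give

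$$\Pr(i\in S)\le\lambda_i/\xi\le g(\lambda_i)/g(\xi).$$

Hence $\mathbb EL\le\mathbb EV_W/g(\xi)$.

*(b) Medium constructs have prior mass at least $\xi$.* There are at least $\xi^2K$ of them, so $\mathbb EV_W\ge\xi^{2+s}g(\xi)K$. Since $L\le K$, the ratio is bounded independently of $K$.

*(c) Neither condition holds.* Heavy constructs have mass at least $1-3\xi$. By subadditivity of $z^s$, they contribute at least $Z=g(1/\xi)\{(1-3\xi)K\}^s$ to $\mathbb EV_W$. Light constructs contribute at least $Y=\{g(\xi)/\xi\}\sum_{\rm light}\lambda_i^{1+s}$. Since $s/(1-b)=1+s$, Hölder's inequality gives

$$L\le M\sum_{\rm light}m_i^b\lambda_i^s\le MK^b\{\xi Y/g(\xi)\}^{1-b}.$$

The weighted arithmetic–geometric mean inequality gives $\mathbb EV_W\ge Z+Y\ge(Z/b)^b\{Y/(1-b)\}^{1-b}$. Using $sb=1-b$, we obtain

$$\frac{\mathbb EL}{\mathbb EV_W}\le\frac{Mb^b(1-b)^{1-b}}{g(1/\xi)^b}\left\{\frac{\xi}{(1-3\xi)g(\xi)}\right\}^{1-b}K^{2b-1}.$$

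These bounds are uniform over profiles. Divide by $K^{2b-1}$, let $K\to\infty$, and then let $\xi\to0$. The limit superior is at most $c_*$, which matches E4. □

## B PROOF OF THE CERTIFICATE

**Setup.** Write $\varepsilon=1-\rho$, $D=A-1$, $h=h_T$ and $x=\lambda/t$. Define

$$H=Ag,\qquad\gamma(\lambda)=H(\lambda)/\lambda,\qquad J(\lambda)=\gamma(\lambda)h(\lambda)=\frac{H(\lambda)}{1-e^{-T\lambda}}.$$

We omit the argument when it is $\lambda$. The goal is

$$W\{f(m)-J\}\le\rho\varepsilon t(m-1)+D(1-h).$$

### B.1 PRELIMINARY ESTIMATES

**Constants.** Put $\alpha=1/\rho_*-1$. The series $g(1)=e^{-1}\sum_{j\ge0}1/\{j!(j+1+a)\}$ gives, to four decimals:

- $g(1)=0.4743<\rho^2=0.4756$ at $a=9/20$;
- $g(1)=0.4732>\rho^2=0.4727$ at $a=5/11$.

Hence $9/20<\alpha<5/11$. For $\rho\ge\rho_*$, we have $a\le\alpha\le D\le1/(e-1)$ and $\varepsilon\le\alpha/(1+\alpha)<5/16$. It follows that

$$\rho\varepsilon<0.215,\qquad D/\rho<2\alpha<1,\qquad D-\varepsilon\ge0.45\,\varepsilon,\qquad D-\varepsilon>0.1375>e^{-2}. \tag{7}$$

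**Bounds on $H$.** Taking Poisson expectations in $(m+a)f(m)=m$ gives

$$g'+(1+a/\lambda)g=1. \tag{8}$$

Thus $H(1)=\rho$ and $H'(1)=D$. By (4), $\gamma(\lambda)=A\,\mathbb E\int_0^\Theta e^{-z\lambda}dz$ is decreasing and convex. Also, $J$ is nondecreasing: for $0<\theta\le T$, the logarithmic derivative of $(1-e^{-\theta\lambda})/(1-e^{-T\lambda})$ is $\theta/(e^{\theta\lambda}-1)-T/(e^{T\lambda}-1)\ge0$.

We need three further bounds:

$$\gamma(\lambda)\ge\frac{\rho(1+\alpha)}{1+\alpha\lambda}\qquad(0<\lambda\le1), \tag{9}$$

$$H(\lambda)\ge\rho+D(1-e^{1-\lambda})\qquad(\lambda\ge1), \tag{10}$$

$$\lambda\{H(\lambda)-\rho\}\ge D(\lambda-1)+\varepsilon(\sqrt\lambda-1)^2\qquad(\lambda\ge1). \tag{11}$$

*Proof of (9).* The function $e^\lambda\lambda^a\{g(\lambda)-\rho\lambda/(1+D\lambda)\}$ vanishes at $0$ and $1$. By (8), its derivative is

$$\frac{e^\lambda\lambda^{a+1}}{(1+D\lambda)^2}\{D(1+\rho)-\rho-D(\rho-D)\lambda\}.$$

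Since $D<\rho$, this changes sign at most once, from positive to negative. The function is therefore nonnegative on $[0,1]$, so $\gamma(\lambda)\ge\rho(1+D)/(1+D\lambda)$. This expression is nondecreasing in $D$, and $D\ge\alpha$.

*Proof of (10).* Since $\Theta\le1$, (4) gives $H'(\lambda)\ge De^{1-\lambda}$ for $\lambda\ge1$. Integrate.

*Proof of (11).* Put $\chi=\lambda(A-H)$ and $\bar\chi=D-\varepsilon+2\varepsilon\sqrt\lambda$, which agree at $1$. Let $\mathcal L\phi=\phi'+\{1-(1-a)/\lambda\}\phi$. By (8), $\mathcal L\chi=aA$. Meanwhile,

$$\mathcal L\bar\chi=(D-\varepsilon)\Big(1-\frac{1-a}\lambda\Big)+2\varepsilon\sqrt\lambda-\frac{\varepsilon(1-2a)}{\sqrt\lambda}$$

is increasing and equals $aA$ at $1$. An integrating factor gives $\chi\le\bar\chi$ on $[1,\infty)$, which rearranges to (11).

**Bounds on $h$.** The function $B(z)=z/(1-e^{-z})$ is convex, with $B(0)=1$ and $1/2\le B'\le1$ on $[0,\infty)$. Since $h(\lambda)=B(T\lambda)/T$, the function $h$ is convex, $h(0)=1/T$ and $1/2\le h'\le1$. Convexity and $T>1$ also give

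$$h(1)-1=\int_t^1B'(Tz)\,dz\ge B(1)-B(t)\ge\frac{1-t}{e-1}.$$

Because $\rho/\varepsilon>11/5$,

$$\rho\{h(1)-1\}\ge\tfrac54\varepsilon(1-t). \tag{12}$$

The equation $h(t)=1$ says that $T=-\ln(1-t)/t$. Consequently,

$$T\le(1-t)^{-1/2},\qquad1-1/T\ge t/2+t^2/12. \tag{13}$$

The first is the inequality between logarithmic and geometric means. For the second, expand

$$T\Big(1-\frac t2-\frac{t^2}{12}\Big)=1+\sum_{j\ge3}\Big\{\frac1{j+1}-\frac1{2j}-\frac1{12(j-1)}\Big\}t^j\ge1.$$

**A bound on $f$.** With $k=\rho(m-1)>-1$, we have $f(m)-\rho=\varepsilon k/(1+k)$. The inequality $W/(1+k)+t(1+k)\ge2\sqrt{Wt}$ then gives, for all $W>0$ and $m\ge0$,

$$W\{f(m)-\rho\}\le\rho\varepsilon t(m-1)+\varepsilon(\sqrt W-\sqrt t)^2. \tag{14}$$

### B.2 CONSTRUCTS WITH $\lambda\le t$

Here $x^2\le W\le x\le h\le1$, because $h(\lambda)/\lambda$ is decreasing. Also $h-\lambda\ge1-t$, because $h'\le1$.

**Case 1: $m=0$.** We must show $D(1-h)+WJ\ge\rho\varepsilon t$. If $h\le1/2$, the first term exceeds $0.225$, which suffices by (7).

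Otherwise, (9) gives

$$J\ge h\gamma(h)=H(h)\ge H(1/2)\ge1/(2+\alpha)>0.4.$$

Put $c=0.225t+0.0375t^2\le0.2625t$. By convexity and (13), $D(1-h)\ge D(1-1/T)(1-x)\ge c(1-x)$. Therefore

$$D(1-h)+WJ\ge c(1-x)+0.4x^2\ge c-\frac{c^2}{1.6}\ge0.225t-0.006t^2>\rho\varepsilon t.$$

**Case 2: $m\ge1$.** Monotonicity and convexity of $\gamma$, followed by (9), give

$$\gamma(\lambda)-\gamma(h)\ge\gamma(\lambda)-\gamma(\lambda+1-t)\ge\gamma(t)-\gamma(1)\ge\frac{\rho\alpha(1-t)}{1+\alpha t}\ge\frac{\varepsilon(1-t)}{1+t}.$$

Multiplying by $h\ge1-t$ yields

$$J-H(h)\ge\frac{\varepsilon(1-t)^2}{1+t}\ge\varepsilon(1-\sqrt t)^2.$$

Lemma 1 gives $\rho-H(h)\le D(1-h)/h$. Combining these two bounds with (14) at weight one, we obtain

$$f(m)-J\le\rho\varepsilon t(m-1)+D(1-h)/h.$$

Both terms on the right are nonnegative. Multiplication by $W\le h\le1$ proves (6).

### B.3 CONSTRUCTS WITH $\lambda\ge t$

Put $v=\sqrt W\in[\sqrt x,x]$. By (14), it suffices to prove

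$$\Phi(v):=v^2(J-\rho)-D(h-1)-\varepsilon(v-\sqrt t)^2\ge0.$$

**Case 3: $t\le\lambda\le1$.** By (7), (9) and $a\le\alpha$,

$$\frac{\Phi(v)}\rho\ge v^2\Big\{\frac{(1+\alpha)h}{1+\alpha\lambda}-1\Big\}-2\alpha(h-1)-\alpha(v-\sqrt t)^2.$$

The coefficient of $h$ is at least $1-2\alpha>0$. We may therefore replace $h$ by its lower bound $1+(\lambda-t)/2$. Write $\zeta=v/\sqrt x\in[1,\sqrt x]$ and $n=\alpha-(\tfrac12-\alpha)(x-1)$. The substitution gives

$$\frac{\Phi(v)}{\rho\sqrt\lambda}\ge2\alpha\zeta-\alpha\sqrt\lambda-\zeta^2n\,\frac{(1+\alpha)\sqrt\lambda}{1+\alpha\lambda}\ge\alpha(2\zeta-1)-\zeta^2\max\{n,0\}.$$

The last step uses $\lambda\le1$ and $(1-\sqrt\lambda)(1-\alpha\sqrt\lambda)\ge0$.

If $n\le0$, we are done. Otherwise, $x\ge\zeta^2$ and $\tfrac12-\alpha\ge\alpha/10$ bound the last expression below by

$$\frac\alpha{10}(\zeta-1)(\zeta^3+\zeta^2-10\zeta+10).$$

The cubic equals $(\zeta-1.6)^2(\zeta+4.2)+0.88\zeta-0.752$, which is positive for $\zeta\ge1$.

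**Case 4: $\lambda\ge1$.** Write $y=\lambda-1$, $\eta=1-t$ and $r=h-\lambda>0$.

*(a) The endpoint $v=\sqrt x$.* We have

$$t\Phi(\sqrt x)=\lambda(H-\rho)+rH-Dt(y+r)-\varepsilon(\sqrt\lambda-1+\eta)^2.$$

Apply (11), $H\ge\rho>D$ and $2(\sqrt\lambda-1)\le y$. This gives

$$t\Phi(\sqrt x)\ge\eta\{rH+(D-\varepsilon)y-\varepsilon\eta\}. \tag{15}$$

Put $z=y/\eta$. If $z\ge2.5$, the right side is nonnegative by (7).

If $z<2.5$, then $y<2.5$ and hence $\lambda=1+y\ge e^{y/2}$. By (13), $y(T-\tfrac12)\le z(\sqrt\eta-\eta/2)\le z/2$. Monotonicity of $J$ and (12) now give

$$rH=\lambda e^{-T\lambda}J(\lambda)\ge\lambda e^{-Ty}\rho\{h(1)-1\}\ge\tfrac54\varepsilon\eta\,e^{-z/2}.$$

The tangent at $z=1$ gives $e^{-z/2}\ge0.3(3-z)$ on this range. The braces in (15) are thus at least

$$\varepsilon\eta\{0.375(3-z)+0.45z-1\}>0.$$

*(b) The remaining values of $v$.* Put $\delta(\lambda)=1-J(\lambda)$. Then

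$$\Phi(v)-\Phi(\sqrt x)=(v-\sqrt x)\{2\varepsilon\sqrt t-(v+\sqrt x)\delta(\lambda)\}.$$

It suffices to show $(x+\sqrt x)\delta(\lambda)\le2\varepsilon\sqrt t$, and we may assume $\delta(\lambda)>0$. On $[1,\infty)$, define

$$q(\lambda)=1-e^{-T\lambda}-\rho-D(1-e^{1-\lambda}).$$

By (10), $(1-e^{-T\lambda})\delta(\lambda)\le q(\lambda)$, with equality at $1$. Since $(T-1)e^{-T}\le e^{-2}$, (7) gives

$$q'+q=(T-1)e^{-T\lambda}-(D-\varepsilon)<0.$$

Hence $q(\lambda)\le q(1)e^{-y}$. It follows that $\delta(1)>0$ and $\delta(\lambda)\le\delta(1)e^{-y}\le\delta(1)/\lambda$.

By (12), $\delta(1)=\varepsilon-\rho\{h(1)-1\}\le\varepsilon(5t-1)/4$. Since $x+\sqrt x\le\lambda(1+\sqrt t)/t$,

$$(x+\sqrt x)\delta(\lambda)\le\frac{\varepsilon(1+\sqrt t)(5t-1)}{4t}=2\varepsilon\sqrt t-\frac{\varepsilon(1-\sqrt t)^2(1+3\sqrt t)}{4t}\le2\varepsilon\sqrt t.$$

This completes the proof of Lemma 4. □
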